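\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\data}{\mathfrak{D}}

\title{\bf A Short Proof of Consistency for Bayesian Local Spatial Feature Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Peng, Sang and Lu (2026) showed that a Bayesian regression model with a spanning tree prior recovers both a partition of a spatial domain and the variables active in each region. We give a short, self-contained proof under their assumptions. Each candidate model is compared with one reference model through the area on which its least squares coefficients are far from the reference coefficients. This area controls the loss of fit, the effect of the noise and the change in the sparsity penalty. The resulting inequality yields consistency of the partition, the selected variables and the coefficients. It also removes the logarithmic factor from the contraction rate, leaving the resolution $K^{-1}$ of the $K\times K$ grid, and applies to the random minimum spanning tree prior.
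\end{abstract}

\noindent\textit{Keywords:} Domain partition; Posterior contraction; Spanning tree; Variable selection.

\section{Introduction}

\subsection{Motivation}

In a tumor section, the genes that predict the level of a protein can change abruptly from one part of the tissue to another. For such data, \citet{HPSL} introduced local spatial feature selection (LSFS). The domain is divided into $K^2$ blocks, a random spanning tree groups the blocks into contiguous clusters, and each cluster has its own sparse regression. Their main theorem says that, given $n$ observations, the posterior finds the true number of clusters and recovers the partition with error $K^{-1}\log^{r_0}n$. The exceptional posterior mass is at most $\exp(-cnK^{-1}\log^{r_0}n)$. Two companion theorems treat the selected variables and the coefficients.

A proof has to overcome two difficulties. First, a plain union bound over partitions costs order $K^2$ in the exponent. This exceeds $n/K$ once $K\gg n^{1/3}$, and the theorem allows $K$ to be nearly $n^{1/2}$. Second, the partition and the variables interact, since the sparsity penalty depends on the cluster sizes. We show that one elementary comparison handles both.

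\subsection{Related work}

\noindent\textbf{Domain partition theory.}
We use the spanning tree priors of \citet{Teixeira} and \citet{Luo}. The closest precursor of LSFS is \citet{HS}, who proved partition consistency for the block model without variable selection, developing several results on spanning trees for that purpose. The reference partition in Proposition~\ref{prop:ref} is theirs. \citet{BS} carry their approximation, block occupancy and counting arguments over to Bregman losses, and \citet{HPS} obtain a faster rate with a different, two-level prior. These three papers and \citet{HPSL} place their proofs in supplements that we have not examined. We assume none of their results, and we claim no priority for our auxiliary lemmas.

\medskip
\noindent\textbf{Model selection theory.}
We bound the noise by projecting it on each model and taking a weighted union bound, as in \citet{BM}. See \citet{GVZ} for a general Bayesian theory of structured linear models, and \citet{YWJ} for posterior ratio arguments with $g$-priors. Grouping partitions by their Hamming distance from the truth is standard in community detection \citep[e.g.,][]{ZZ}. \citet{PT} relate the boundary length of a partition to its number of spanning trees. We need only a crude bound of that kind.

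\subsection{Contributions}

We prove the three consistency theorems of \citet{HPSL} together. The idea is to match clusters to true regions by their \emph{fitted coefficients}. Let $u$ be the area on which these are far from the reference coefficients. The model then loses order $nu$ in fit, up to the grid error $n/K$. If $u$ is small and there are not too many clusters, the pigeonhole principle matches the clusters with the regions. The same step shows that no true variable is missing and that the partition differs from the reference on area exactly $u$. Such partitions are few, so the noise recovers only a vanishing fraction of the loss.

The argument never examines the shape of a competing partition or the trees that induce it. It needs no separate treatment of underfitted active sets. Its only probabilistic tools are the Chernoff, Hoeffding and Markov inequalities and the Gaussian tail bound.

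Section~\ref{sec:model} recalls the model, and Section~\ref{sec:theory} states the results. The Supplementary Material at the end of this document gives all proofs.

\section{Model}\label{sec:model}

We work in the variable selection setting of \citet{HPSL}. The data $\data$ consist of locations $s_i\in\D=[0,1]^2$, features $x_i=x(s_i)\in\mathbb{R}^{q+1}$ and responses $y_i$, for $1\le i\le n$. A feature vector has an intercept and $q\ge1$ covariates, where $q$ may grow with $n$. For an active set $\nu\subseteq\{1,\dots,q\}$, the subvector $x_\nu$ keeps the intercept and the covariates in $\nu$. We regard all coefficient vectors as elements of $\mathbb{R}^{q+1}$ by padding with zeros.

The truth is a fixed partition of $\D$ into regions $\D_{1,0},\dots,\D_{k_0,0}$ of positive area, with fixed coefficients $\theta_{l,0}$ and active sets $\nu_{l,0}$. Put $\theta_0(s)=\theta_{l,0}$ and $\nu_0(s)=\nu_{l,0}$ for $s\in\D_{l,0}$. Then
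\[
y_i=\mu_0(s_i)+\xi_i,\qquad \mu_0(s)=x(s)^T\theta_0(s).
\]
Given the locations and features, the $\xi_i$ are independent centered Gaussian variables with variances at most a constant $\bar\sigma^2$.

\subsection{A prior model for the domain partition}

Divide $\D$ into $K^2$ equal square blocks, and let $\G$ be the graph joining blocks that share a side. Draw a spanning tree $\T$ of $\G$ from a law $\PP(\T)$. Independently, draw $k\in\{1,\dots,k_{\max}\}$ with probability proportional to $\lambda^k/k!$. Deleting $k-1$ uniformly chosen edges of $\T$ induces a partition $\pi^*=\{\D_1^*,\dots,\D_k^*\}$ into contiguous clusters, that is, unions of blocks that are connected in $\G$. Write $\PP(\pi^*\mid k)$ for its law with $\T$ summed out. Let $\pi$ be the resulting partition of the observed locations, and let $n_j$ count those in $\D_j^*$.

\subsection{Priors for feature selection and regression coefficients}

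Given $\pi^*$, the active sets $\nu_1,\dots,\nu_k$ are independent, with
\[
\PP(\nu_j\mid\pi^*)=Z(n_j)^{-1}e^{-|\nu_j|\alpha(n_j)},\qquad |\nu_j|\le q_{\max}.
\]
Here $\alpha$ is a positive function, and the normalizing constant satisfies $1\le Z\le(q+1)^{q_{\max}}$. Let $X_j$ have rows $x_{\nu_j}(s_i)^T$, $s_i\in\D_j^*$. The active coordinates of $\theta_j$ have prior $N\{0,\gamma n\sigma^2(X_j^TX_j)^\dagger\}$, independently over $j$, where $\dagger$ denotes the pseudoinverse. The working likelihood takes the $y_i$ independent, with law $N(x_i^T\theta_j,\sigma^2)$ when $s_i\in\D_j^*$. The quantities $k_{\max},q_{\max},\gamma,\sigma^2$ are constants, and $\sigma^2$ need not be the noise variance. For $s\in\D_j^*$, put $\nu(s)=\nu_j$, $\theta(s)=\theta_j$ and $\mu(s)=x(s)^T\theta_j$.

Call $M=(\pi^*,\nu_1,\dots,\nu_k)$ a \emph{model}. Let $V_M\subseteq\mathbb{R}^n$ be the space of its mean vectors, and $P_M$ the orthogonal projection on $V_M$. Integrating out the coefficients gives $y\mid M\sim N\{0,\sigma^2(I+\gamma nP_M)\}$. Hence $\PP(M\mid\data)$ is proportional to
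\begin{equation}\label{eq:w}
w(M)=\frac{\lambda^k\,\PP(\pi^*\mid k)}{k!\,(1+\gamma n)^{\dim(V_M)/2}}
\prod_{j=1}^k\frac{e^{-|\nu_j|\alpha(n_j)}}{Z(n_j)}
\cdot\exp\Bigl\{-\frac{\|y-P_My\|^2}{2\sigma^2}-\frac{\|P_My\|^2}{2\sigma^2(1+\gamma n)}\Bigr\}.
\end{equation}

\section{Theoretical results}\label{sec:theory}

\subsection{Notations}

For $U\subseteq\D$, we write $|U|$ for its area and $n(U)$ for the number of observed locations in it. For a finite set, $|\cdot|$ is cardinality. Norms and the distance $d$ are Euclidean unless marked otherwise. The letters $c,C$ stand for positive constants that may differ between occurrences. They do not depend on $n$ or $M$, and all $O(\cdot)$ and $o(\cdot)$ terms are uniform in $M$. We write $a_n\ll b_n$ for $a_n=o(b_n)$. The boundary set $\B$ consists of the points lying in the closures of two different true regions.

\subsection{Assumptions and main theorems}

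The assumptions are those of \citet{HPSL}, with the same numbering.

\begin{assumption}\label{as:loc}
The locations are i.i.d.\ with a density $p$ satisfying $c\le p\le C$ on $\D$.
\end{assumption}

\begin{assumption}\label{as:geo}
For $0<\delta\le1$, the set $\B$ can be covered by $C/\delta$ balls of radius $\delta$. Any two points $s,s'$ of a true region are joined by a path in that region whose distance from $\B$ is at least $\min\{d(s,\B),d(s',\B),c\}$.
\end{assumption}

\begin{proposition}[\citealp{HS}]\label{prop:ref}
Under Assumption~\ref{as:geo}, for large $K$ there is a contiguous partition $\pi_0^*=\{\D_{1,0}^*,\dots,\D_{k_0,0}^*\}$ with the following property. The union $\W$ of the blocks that lie in some $\D_{l,0}^*$ but are not contained in the corresponding $\D_{l,0}$ has area $|\W|\le C/K$.
\end{proposition}

We reprove this below. Throughout, $\pi_0^*$ is any partition with this property.

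\begin{assumption}\label{as:gap}
For $l\ne l'$, we have $\|\theta_{l,0}-\theta_{l',0}\|\ge c$.
\end{assumption}

\begin{assumption}\label{as:x}
We have $\|x(s)\|_\infty\le C$ for all $s$. Given the locations, the $x_i$ are independent, and the conditional mean of $x_\nu(s_i)x_\nu(s_i)^T$ has eigenvalues in $[c,C]$ whenever $|\nu|\le3q_{\max}$.
\end{assumption}

\begin{assumption}\label{as:hyper}
The function $\alpha$ is nondecreasing and continuously differentiable, with $\alpha'(z)\to0$ as $z\to\infty$. Put $\Lambda=\log(1/\lambda)$. For some $r_1,r_2>0$ and every $c>0$,
\begin{gather*}
\log^{1+r_1+r_2}n\ll K\ll\bigl[n/\{\log(q+1)\log^{1+r_1}n\}\bigr]^{1/2},\\
\{n/K+\log(q+1)\}\log^{1+r_1}n\ll\alpha(cn)\ll n\log^{-r_2}n,\\
\max\{\alpha(n),K^2\log^{r_1}n\}\ll\Lambda\ll n.
\end{gather*}
\end{assumption}

\begin{assumption}\label{as:prior}
We have $k_0\le k_{\max}$ and $|\nu_{l,0}|\le q_{\max}$ for all $l$. Moreover, $\PP(\T)\le e^{CK\log K}\,\PP(\T')$ for all spanning trees $\T,\T'$ such that $\T'$ can induce $\pi_0^*$.
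\end{assumption}

\begin{remark}
We have made explicit three conventions of \citet{HPSL}. The true regions have positive area, since a null region would contain no observations. The nonzero true coefficients do not vary with $n$; we use only that their absolute values are bounded above and away from zero. The derivative condition is used in the form $\sup_{z\ge cn}\alpha'(z)\to0$. This is automatic for a fixed function $\alpha$, and it is how we read the condition when $\alpha$ changes with $n$.
\end{remark}

The partition error is
\[
\epsilon=2-\sum_{j=1}^k\max_l|\D_j^*\cap\D_{l,0}|-\sum_{l=1}^{k_0}\max_j|\D_j^*\cap\D_{l,0}|.
\]
The error $\epsilon_n$ of $\pi$ is defined by the same formula, with $n(\cdot)/n$ in place of area. Let $\mathcal{M}(j)$ be the index $l$ that maximizes $|\D_j^*\cap\D_{l,0}^*|$.

In the results below, $t=t_n$ is any sequence with
\begin{equation}\label{eq:t}
C_0/K\le t=O(K^{-1}\log^{1+r_1}n),
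\end{equation}
where $C_0\ge1$ is a sufficiently large constant. The constants $c,C,C_0$ do not depend on the choice of $t$.

\begin{theorem}\label{th:1}
Under Assumptions~\ref{as:loc}--\ref{as:prior}, with probability tending to one,
\[
\PP\bigl(k=k_0,\ \epsilon\le Ct,\ \epsilon_n\le Ct\mid\data\bigr)\ge1-e^{-cnt}.
\]
\end{theorem}

Taking $t=K^{-1}\log^{r_0}n$, for any $0<r_0\le1+r_1$, gives all three assertions of Theorem~1 of \citet{HPSL}. That paper writes the generic letter $c$ for both constants. By rescaling $t$, either one may be prescribed in advance.

\begin{theorem}\label{th:2}
Under Assumptions~\ref{as:loc}--\ref{as:prior}, with probability tending to one, the following has posterior probability at least $1-e^{-cnt}$: the map $\mathcal{M}$ is a bijection onto $\{1,\dots,k_0\}$,
\[
\nu_j=\nu_{\mathcal{M}(j),0}\ \text{ for all }j,\qquad\text{and}\qquad
\int_{\{\nu(s)\ne\nu_0(s)\}}p(s)\,ds\le Ct.
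\]
\end{theorem}

\begin{theorem}\label{th:3}
Under Assumptions~\ref{as:loc}--\ref{as:prior}, with probability tending to one, the following has posterior probability $1-o(1)$: the map $\mathcal{M}$ is a bijection onto $\{1,\dots,k_0\}$, and each of
\[
\max_j\|\theta_j-\theta_{\mathcal{M}(j),0}\|,\qquad
\int\|\theta(s)-\theta_0(s)\|^2p(s)\,ds,\qquad
\int\{\mu(s)-\mu_0(s)\}^2p(s)\,ds
\]
is at most $Ct$.
\end{theorem}

These contain Theorems~2 and~3 of \citet{HPSL}.

\begin{remark}
The choice $t=C_0/K$ gives the rate $K^{-1}$ in all three theorems. For the partition error, this order cannot be improved in general. Suppose that a diagonal of $\D$ separates two true regions. It bisects $K$ blocks, so the first sum in $\epsilon$ is at most $1-1/(2K)$. Thus $\epsilon\ge1/(2K)$ for every block partition.
\end{remark}

All three theorems come from one bound. Let $\A_t$ be the set of models with $k=k_0$ whose clusters can be numbered so that
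\begin{equation}\label{eq:A}
\nu_l=\nu_{l,0}\ \text{ for all }l,\qquad \sum_{l=1}^{k_0}|\D_l^*\cap\D_{l,0}^*|\ge1-t.
\end{equation}

\begin{proposition}\label{prop:key}
Under Assumptions~\ref{as:loc}--\ref{as:prior}, with probability tending to one,
\[
\PP(M\notin\A_t\mid\data)\le e^{-cnt}.
\]
\end{proposition}

\section*{Conclusion}

Consistency of LSFS follows from a comparison with a single reference model. The prior on trees enters only through the mass it gives to the reference partition, so the theorems hold for any partition prior with $\PP(\pi_0^*\mid k_0)\ge e^{-Cn/K}$. We have not treated a growing number of regions, or the semiparametric and nonparametric versions of LSFS, which also lie outside the theorems of \citet{HPSL}.

\section*{Supplementary Material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

Throughout, $n$ is large and $L=\log(q+1)+\log n$. By Assumption~\ref{as:hyper} and \eqref{eq:t}, $K\to\infty$ and, for every $c>0$,
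\begin{equation}\label{eq:rates}
K^2L\ll n,\qquad K^2+\alpha(n)\ll\Lambda\ll n,\qquad nt\ll\alpha(cn).
\end{equation}
In particular, $t\to0$ and $L+K\log K\ll n/K$.

\subsection{The reference partition}

\begin{proof}[Proof of Proposition~\ref{prop:ref}]
Call a block \emph{shallow} if it is within distance $2/K$ of $\B$, and \emph{deep} otherwise. Covering $\B$ by $CK$ balls of radius $1/K$ shows that there are $O(K)$ shallow blocks. The true label is locally constant off $\B$, so a closed block that avoids $\B$ lies in one region. Each region has positive area and therefore contains a deep block.

By Assumption~\ref{as:geo}, two deep blocks of $\D_{l,0}$ are joined by a path in $\D_{l,0}$ at distance at least $2/K$ from $\B$. Blocks have diameter $\sqrt2/K$, so all closed blocks meeting the path avoid $\B$ and lie in $\D_{l,0}$. They are connected in $\G$, because when the path meets a grid corner, all blocks at that corner are included. Thus $\D_{l,0}$ contains a connected set of blocks that includes all its deep blocks. Start from these $k_0$ disjoint sets, and attach the remaining blocks one at a time to an adjacent set. The result is contiguous, and only shallow blocks can lie in $\W$.
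\end{proof}

Since $\D_{l,0}\setminus\W\subseteq\D_{l,0}^*$, there is a constant $a>0$ with $|\D_{l,0}^*|\ge a$ for all $l$.

\begin{lemma}\label{lem:mass}
We have $\PP(\pi_0^*\mid k_0)\ge e^{-CK\log K}$.
\end{lemma}

\begin{proof}
Call an edge of $\G$ \emph{crossing} if it joins two clusters of $\pi_0^*$. If neither of its blocks is in $\W$, they lie in different true regions, so both touch $\B$ and are shallow. Hence the number $b$ of crossing edges is $O(K)$.

Given a spanning tree $\T$, delete its crossing edges. Extend what remains to a spanning tree of each cluster, and then to a spanning tree $\T'$ of $\G$. The tree $\T'$ can induce $\pi_0^*$, and it differs from $\T$ in at most $2b$ edges. As $\G$ has fewer than $2K^2$ edges, each $\T'$ arises from at most $(2K^2)^{2b}$ trees. By Assumption~\ref{as:prior},
\[
1=\sum_\T\PP(\T)\le e^{CK\log K}(2K^2)^{2b}\,\PP(\T\text{ can induce }\pi_0^*).
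\]
Given such a tree and $k=k_0$, the correct edges are deleted with probability at least $K^{-2k_0}$.
\end{proof}

\begin{remark}
The condition on $\PP(\T)$ in Assumption~\ref{as:prior} is used only here. It can be dropped when $\T$ is the minimum spanning tree for i.i.d.\ uniform edge weights. With probability at least $(2K^2)^{-b}$, the crossing edges receive the $b$ largest weights. Kruskal's algorithm then spans every cluster before using a crossing edge, so $\T$ can induce $\pi_0^*$. The same property of heavy crossing edges underlies the tree update of \citet{Luo}.
\end{remark}

\subsection{An event of high probability}

Write $y$, $\xi$ and $\mu_0$ for the vectors with entries $y_i$, $\xi_i$ and $\mu_0(s_i)$. Let $Q_M$ be the orthogonal projection on $V_M+\operatorname{span}(\mu_0)$. If $k=k_0$, let $h(M)$ be the minimum of $1-\sum_l|\D_l^*\cap\D_{l,0}^*|$ over all numberings of the clusters. Otherwise, set $h(M)=1$.

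\begin{lemma}\label{lem:event}
With probability tending to one, the following hold for every union of blocks $U$, every $v\in\mathbb{R}^{q+1}$ with at most $2q_{\max}$ nonzero entries besides the intercept, and every model $M$:
\begin{gather}
cn|U|\le n(U)\le Cn|U|,\qquad \sum_{s_i\in U}\xi_i^2\le Cn|U|,\label{eq:count}\\
\sum_{s_i\in U}(x_i^Tv)^2\ge cn|U|\,\|v\|^2,\label{eq:gram}\\
\|Q_M\xi\|^2\le CK^2\min\{1,h(M)L\}+CL.\label{eq:noise}
\end{gather}
\end{lemma}

\begin{proof}
By additivity, it suffices to prove \eqref{eq:count} and \eqref{eq:gram} for single blocks $B$. Put $m=n/K^2$. Chernoff's inequality gives $cm\le n(B)\le Cm$ except with probability $2e^{-cm}$. Condition on locations for which this holds. Since $\EE e^{\xi_i^2/(4\bar\sigma^2)}\le\sqrt2$, Markov's inequality gives $\sum_{s_i\in B}\xi_i^2\le4\bar\sigma^2n(B)$ except with probability $(\sqrt2/e)^{n(B)}\le e^{-cm}$.

For a fixed $\eta>0$, Hoeffding's inequality puts every entry of $n(B)^{-1}\sum_{s_i\in B}x_ix_i^T$ within $\eta$ of its conditional mean, except with probability $2(q+1)^2e^{-cm}$. The quadratic form at $v$ is then within $\eta(2q_{\max}+1)\|v\|^2$ of its conditional mean. For small $\eta$, Assumption~\ref{as:x} gives \eqref{eq:gram}. The total failure probability over all blocks is $O\{K^2(q+1)^2e^{-cm}\}$, which tends to zero because $L\ll m$.

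For \eqref{eq:noise}, let $N_h$ be the number of models with $h(M)=h$. There are at most $k_{\max}^{K^2}$ partitions in all. Those with a given $h<1$ arise from $\pi_0^*$ by relabeling $hK^2$ blocks, so there are at most $(k_0K^2)^{hK^2}$ of them. Each partition carries at most $(q+1)^{k_{\max}q_{\max}}$ choices of active sets. Therefore
\[
\log N_h\le CK^2\min\{1,hL\}+CL.
\]
Condition on the locations and features. The rank of $Q_M$ is at most the constant $r=k_{\max}(q_{\max}+1)+1$. In an orthonormal basis of its range, each coordinate of $Q_M\xi$ is centered Gaussian with variance at most $\bar\sigma^2$. Hence $\|Q_M\xi\|^2>2r\bar\sigma^2z$ has probability at most $2re^{-z}$. Take $z=\log N_{h(M)}+2\log n$ and sum over $M$. Since $h$ takes at most $K^2+1\le n$ values, the sum is at most $2r/n$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:key}}

We argue deterministically on the event of Lemma~\ref{lem:event}. There $\|y\|^2\le Cn$, so \eqref{eq:w} becomes
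\begin{equation}\label{eq:logw}
\log w(M)=\log\PP(\pi^*\mid k)-k\Lambda-J(M)-\frac{\|y-P_My\|^2}{2\sigma^2}+O(L),
\end{equation}
where $J(M)=\sum_j|\nu_j|\alpha(n_j)$ lies between $0$ and $C\alpha(n)$.

\medskip
\noindent\textbf{Comparison with the reference model.}
Let $M_0=(\pi_0^*,\nu_{1,0},\dots,\nu_{k_0,0})$. If we use the coefficient $\theta_{l,0}$ on each $\D_{l,0}^*$, the residual equals $\xi_i$ outside $\W$ and $\xi_i+O(1)$ inside it. By \eqref{eq:count},
\begin{equation}\label{eq:upper}
\|y-P_{M_0}y\|^2\le\|\xi\|^2+Cn/K.
\end{equation}

Now fix any model $M$. Put $f=P_My$, and let $\hat\theta_j$ be the least squares coefficient of cluster $j$, so that $f_i=x_i^T\hat\theta_j$ on $\D_j^*$. Choose a constant $\rho>0$ such that the vectors $\theta_{l,0}$ are at least $2\rho$ apart and their nonzero entries are at least $\rho$ in absolute value. Call a block in $\D_j^*\cap\D_{l,0}^*$ \emph{fitted} if $\|\hat\theta_j-\theta_{l,0}\|<\rho$. Let $u$ be the total area of the blocks that are not fitted.

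By \eqref{eq:gram}, each such block outside $\W$ contributes at least $c\rho^2n/K^2$ to $\|f-\mu_0\|^2$. Hence $\|f-\mu_0\|^2\ge cnu-Cn/K$. Since $f-\mu_0$ is in the range of $Q_M$,
\begin{align}
\|y-f\|^2-\|\xi\|^2
&=\|f-\mu_0\|^2-2(Q_M\xi)^T(f-\mu_0)\notag\\
&\ge\tfrac12\|f-\mu_0\|^2-2\|Q_M\xi\|^2
\ \ge\ cnu-Cn/K-2\|Q_M\xi\|^2.\label{eq:lower}
\end{align}
Combine \eqref{eq:noise}--\eqref{eq:lower} with Lemma~\ref{lem:mass}, and recall that $L+K\log K\ll n/K$. For some constants $c_1,C_1>0$, we obtain
\begin{equation}\label{eq:ratio}
\frac{w(M)}{w(M_0)}\le\PP(\pi^*\mid k)\exp\{C_1n/K-\Phi(M)\},
\end{equation}
where
\[
\Phi(M)=(k-k_0)\Lambda+J(M)-J(M_0)+2c_1nu-C_1K^2\min\{1,h(M)L\}.
\]
We claim that $\Phi(M)\ge c_1nt$ for every $M\notin\A_t$.

\medskip
\noindent\textbf{Case 1: $k>k_0$.}
By \eqref{eq:rates}, $\Phi(M)\ge\Lambda-C\alpha(n)-C_1K^2\ge\Lambda/2\gg nt$.

\medskip
\noindent\textbf{Case 2: $k\le k_0$ and $u\ge a/2$.}
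By \eqref{eq:rates}, $\Phi(M)\ge c_1an-o(n)\gg nt$.

\medskip
\noindent\textbf{Case 3: $k\le k_0$ and $u<a/2$.}
Every $\D_{l,0}^*$ contains a fitted block, so every $\theta_{l,0}$ is at distance less than $\rho$ from some $\hat\theta_j$. No $\hat\theta_j$ is that close to two true vectors. As $k\le k_0$, it follows that $k=k_0$ and that the clusters can be numbered so that
\[
\|\hat\theta_j-\theta_{l,0}\|<\rho\quad\Longleftrightarrow\quad j=l.
\]
The choice of $\rho$ forces $\nu_l\supseteq\nu_{l,0}$. The fitted blocks are exactly those in $\bigcup_l(\D_l^*\cap\D_{l,0}^*)$, so
\[
h(M)\le u=1-\sum_l|\D_l^*\cap\D_{l,0}^*|,\qquad |\D_l^*|\ge a/2.
\]
Put $n_{l,0}=n(\D_{l,0}^*)$. By \eqref{eq:count}, both $n_l$ and $n_{l,0}$ are at least $c_2n$ for a constant $c_2>0$, and $|n_l-n_{l,0}|\le Cnu$. The mean value theorem then gives $|\alpha(n_l)-\alpha(n_{l,0})|\le o(n)\,u$. Therefore
\begin{align*}
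J(M)-J(M_0)&=\sum_l|\nu_l\setminus\nu_{l,0}|\,\alpha(n_l)+\sum_l|\nu_{l,0}|\{\alpha(n_l)-\alpha(n_{l,0})\}\\
&\ge\alpha(c_2n)\sum_l|\nu_l\setminus\nu_{l,0}|-o(n)\,u.
\end{align*}
Also $K^2h(M)L\le o(n)\,u$ by \eqref{eq:rates}. Hence
\[
\Phi(M)\ge c_1nu+\alpha(c_2n)\sum_l|\nu_l\setminus\nu_{l,0}|.
\]
If $M\notin\A_t$, then either $u>t$ or the last sum is at least one. Since $\alpha(c_2n)\gg nt$, the claim follows.

\medskip
\noindent\textbf{Summation.}
Each $\PP(\cdot\mid k)$ is a probability distribution, so
\[
\sum_M\PP(\pi^*\mid k)\le k_{\max}(q+1)^{k_{\max}q_{\max}}\le e^{n/K}.
\]
By \eqref{eq:ratio} and the claim,
\[
\PP(M\notin\A_t\mid\data)\le\sum_{M\notin\A_t}\frac{w(M)}{w(M_0)}
\le\exp\{(C_1+1)n/K-c_1nt\}\le e^{-c_1nt/2},
\]
provided that $C_0\ge2(C_1+1)/c_1$. \qed

\subsection{Proofs of Theorems~\ref{th:1}--\ref{th:3}}

We remain on the event of Lemma~\ref{lem:event}. By Proposition~\ref{prop:key}, it suffices to consider $M\in\A_t$, numbered as in \eqref{eq:A}. Let $E$ be the union of $\W$ and the blocks outside $\bigcup_l(\D_l^*\cap\D_{l,0}^*)$. Then $|E|\le Ct$ and $n(E)\le Cnt$. Outside $E$, each $\D_l^*$ coincides with $\D_{l,0}$.

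\begin{proof}[Proof of Theorem~\ref{th:1}]
We have $k=k_0$. Both sums in $\epsilon$ are at least $\sum_l|\D_l^*\cap\D_{l,0}|\ge1-|E|$, so $\epsilon\le2|E|\le Ct$. In the same way, $\epsilon_n\le2n(E)/n\le Ct$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:2}]
For $l'\ne l$, we have $|\D_l^*\cap\D_{l,0}^*|\ge a-t>t\ge|\D_l^*\cap\D_{l',0}^*|$. Thus $\mathcal{M}(l)=l$. By \eqref{eq:A}, $\nu_l=\nu_{l,0}$ for all $l$, and $\nu(s)=\nu_0(s)$ outside $E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:3}]
As just shown, $\mathcal{M}(l)=l$. Fix $l$, restrict all vectors to the intercept and the coordinates in $\nu_{l,0}$, and put $G=\sum_{s_i\in\D_l^*}x_ix_i^T$. By \eqref{eq:gram}, its eigenvalues are at least $cn$. The normal equations give
\[
G(\hat\theta_l-\theta_{l,0})=\sum_{s_i\in\D_l^*}x_i(y_i-x_i^T\theta_{l,0})=\sum_{s_i\in\D_{l,0}}x_i\xi_i+R,
\]
where $\|R\|\le C\sum_{s_i\in E}(1+|\xi_i|)\le Cnt$ by \eqref{eq:count}. The sum over $\D_{l,0}$ does not depend on $M$ and has second moment $O(n)$. Since $K^2\ll n$, its norm is at most $n/K$ with probability tending to one. Hence $\|\hat\theta_l-\theta_{l,0}\|\le Ct$, uniformly over $\A_t$.

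Given $M$ and the data, $\theta_l\sim N(\kappa\hat\theta_l,\kappa\sigma^2G^{-1})$ with $\kappa=\gamma n/(1+\gamma n)$. Thus $\EE(\|\theta_l-\hat\theta_l\|^2\mid M,\data)\le C/n\ll t^2$. By Markov's inequality, $\max_l\|\theta_l-\theta_{l,0}\|\le Ct$ with posterior probability $1-o(1)$. On this event, $\|\theta(s)-\theta_0(s)\|$ is at most $Ct$ outside $E$ and at most $C$ on $E$, which bounds the first integral. Finally, the features are bounded and $\theta(s)-\theta_0(s)$ has at most $2q_{\max}+1$ nonzero entries. So $|\mu(s)-\mu_0(s)|\le C\|\theta(s)-\theta_0(s)\|$, which bounds the second.
\end{proof}

\end{document}
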